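# Fitting a 1-Joint Polyline under the $L_1$ Criterion by Random Pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ planar points with distinct $x$-coordinates, we seek a polyline with one joint that minimizes the sum of vertical distances to the points. Aronov, Asano, Katoh, Mehlhorn, and Tokuyama solved this problem in $\tilde O(n^{4/3})$ randomized time and $O(n^{4/3})$ space, or in $\tilde O(n^{3/2})$ randomized time and quasi-linear space. We give a short proof based on quickselect and a random sample of lines. It yields both bounds at once: an exact real-RAM algorithm with $\tilde O(n^{4/3})$ expected time and $O(n)$ space.

## 1 Introduction

When a trend changes once, a natural model for the data is a *1-joint polyline*, a function whose graph consists of two rays with a common endpoint. The *$L_1$-fitting* problem asks for such a polyline with the smallest sum of vertical distances to $n$ given points. This criterion resists outliers better than least squares, but it is harder to optimize.

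A single $L_1$-optimal line can be found in linear time [8]. With a joint, one can treat each gap between consecutive points in turn, as Hudson [7] did for least squares, but spending linear time on every gap is quadratic. Aronov *et al.* [1, Theorem 3.8] obtained the two subquadratic bounds quoted in the abstract.¹ Their proof locates the median level of a dual arrangement with semi-dynamic partition trees and a filtration of $\epsilon$-nets. It applies parametric search to parallel versions of these structures, once for each of two types of joint. The $n^{4/3}$ bound further requires a cutting, updated through a tree built on an Euler tour. We know of no simpler proof. Recent work of Narula and Dey [12] treats a breakpoint shared by several series, with much larger polynomial bounds in the $L_1$ case.

In this paper, we reprove that theorem and reduce the space to $O(n)$, for points with distinct $x$-coordinates as in [1]. No other general position assumption is made. The only geometric tool we cite is textbook point location in an arrangement of lines. The $L_2$ and $k$-joint results of [1] are separate from this theorem and are not treated here.

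Why can the machinery be dropped? Both types of joint lead to minimizing a convex function of one height $t$, and evaluating that function means finding weighted medians. Quickselect finds a median by comparing only its few pivots with the other elements. Once these comparisons are constant over an interval of heights, the function is affine there. Such a search reads the input only through halfplane sums, and it never has to simulate their computation. Moreover, the searches for different gaps are independent. Their queries can therefore be answered in batches, with no dynamic data structure.

Several ingredients are borrowed. The distinction between free and fixed joints comes from [1, 7]. The use of weighted medians goes back to Boscovich, Laplace, and Edgeworth, and quickselect is due to Hoare [6]. Running an algorithm at an unknown parameter is Megiddo's idea [11]. Driving such a search by random pivots appears in [9, 13] and, for a single regression line, in [14]. The $\tilde O(n^{4/3})$ time bound for batched halfplane sums is known, as is the plan of subdividing the plane and then dualizing small subproblems [2, 3, 10]. We include an elementary linear-space version.

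¹ The notation $\tilde O$ hides a fixed power of $\log n$.

## 2 Preliminaries

The input consists of points $p_j=(x_j,y_j)$ with $x_1<\dots<x_n$ and $n\ge2$. We work on a real RAM that can draw random integers. All lines are non-vertical and are identified with affine functions. A 1-joint polyline $P$ equals a line $\ell$ on $(-\infty,u]$ and a line $\ell'$ on $[u,\infty)$, where $\ell(u)=\ell'(u)$. We allow $\ell=\ell'$. The *error* of $P$ is $\sum_j|P(x_j)-y_j|$.

A *query* consists of a line $\ell$ and an interval $J$ of indices. Its answer is three sums of the vectors $(1,x_j,y_j)$, taken over those $j\in J$ for which $p_j$ lies below, on, and above $\ell$, respectively. "Below" and "above" are always strict.

**Lemma 2.1** *Start with a multiset of at most $n$ numbers. While it is nonempty, draw a uniformly random remaining element $v$, and then either stop, discard all elements $\le v$, or discard all elements $\ge v$. However these decisions are made, the expected number of draws is $O(\log n)$.*

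**Proof:** If $v$ is the $i$th smallest of $N$ elements, at most $\max(i-1,N-i)$ elements survive. The average of this quantity over $i$ is at most $3N/4$. Hence there are more than $d$ draws with probability at most $\min\{1,n(3/4)^d\}$. Sum over $d$. □

**Lemma 2.2** *Given two lines and an interval $J$, we can use $O(\log n)$ queries to draw a uniformly random $j\in J$ with $p_j$ strictly between the lines, or to report that there is none. The constants $\pm\infty$ are allowed as lines.*

**Proof:** Assume that the lines are distinct. Split $J$ where they cross, dropping any index at which they meet. On each part, one line is below the other. The number of points between them is then the number below the upper line minus the number below or on the lower line. Thus $O(1)$ queries count these points in any prefix of $J$. Choose $\nu$ uniformly between $1$ and the total count, and find the $\nu$th point by binary search on the prefix. □

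We also use the following standard fact.

**Fact 2.3** *Any $b\le n$ of the input points can be preprocessed in $O(b^2\log n)$ time and $O(b^2)$ space so that the sum of the vectors $(1,x_j,y_j)$ of those below a given line is found in $O(\log n)$ time.*

Indeed, $p_j$ is below $y=Ax+B$ exactly when $(A,B)$ is above the dual line $B=y_j-Ax_j$. Construct the arrangement of the $b$ dual lines [4] and preprocess it for point location [5], within the stated bounds. Adjacent cells have sums that differ by one vector, so one traversal labels all cells. An edge or vertex takes the label of the cell directly below it.

## 3 Computing an optimal 1-joint polyline

We first reduce the problem to $3n$ minimizations in one variable. Fix an index $q$, and put $w_j=|x_j-x_q|$. The two *sides* of $q$ are the index intervals $[1,q-1]$ and $[q+1,n]$. For a side $J$, define

$$G_J(t)=\min_{s\in\mathbb R}\ \sum_{j\in J}|y_j-t-sw_j| . \tag{1}$$

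This is the least error on $J$ of a line through $(x_q,t)$, and it is zero if $J$ is empty. Write $G_q^-$ and $G_q^+$ for the functions of the left and right sides, and put

$$F_q(t)=G_q^-(t)+|y_q-t|+G_q^+(t).$$

We show in Section 3.2 that all three functions attain their minima.

Minimizing $F_q$ gives a best polyline with its joint on $x=x_q$, which we call a *fixed candidate*. For $q<n$, minimizing $G_{q+1}^-$ gives a best line for $p_1,\dots,p_q$, and minimizing $G_q^+$ gives a best line for $p_{q+1},\dots,p_n$. If these two lines meet over $[x_q,x_{q+1}]$, they form a *free candidate*. Ties between minimizers may be broken arbitrarily.

**Lemma 3.1** *A candidate of least error is an optimal 1-joint polyline.*

**Proof:** Take any polyline, and let $\pi_0$ be its pair of lines. If its joint is outside $[x_1,x_n]$, it agrees with a single line on the input, and we can move the joint to $x_1$. So assume that the joint lies over $[x_q,x_{q+1}]$. For a pair $\pi=(\ell,\ell')$, put

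$$E(\pi)=\sum_{j\le q}|\ell(x_j)-y_j|+\sum_{j>q}|\ell'(x_j)-y_j|,$$

$$D(\pi)=(\ell-\ell')(x_q)\cdot(\ell-\ell')(x_{q+1}).$$

The lines meet over $[x_q,x_{q+1}]$ exactly when $D\le0$, and then $E$ is the error of the resulting polyline.

The pair $\pi_1$ of best lines found for this gap minimizes $E$. If $D(\pi_1)\le0$, it is a free candidate with error at most $E(\pi_0)$. Otherwise, since $D(\pi_0)\le 0$, some convex combination $\pi$ of $\pi_0$ and $\pi_1$ has $D(\pi)=0$. Its joint can be placed at $x_q$ or $x_{q+1}$, and $E(\pi)\le E(\pi_0)$ by convexity. The corresponding fixed candidate is at least as good. □

### 3.1 Evaluation at a given height

Fix $q$ and a nonempty side $J$. For $j\in J$, let $\lambda_j(t)$ be the line through $(x_q,t)$ and $p_j$, and put $s_j(t)=(y_j-t)/w_j$. Then $s_j(t)<s_i(t)$ exactly when $p_j$ is below $\lambda_i(t)$.

For given $t$ and $s$, let $W^<$, $W^=$, and $W^>$ be the sums of the weights $w_j$ over those $j\in J$ with $s_j(t)<s$, $s_j(t)=s$, and $s_j(t)>s$. Let $W$ be their total. The *weighted median* is the unique $s$ satisfying

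$$W^<<W/2\le W^<+W^= .$$

It is one of the values $s_j(t)$. Since $x_j-x_q$ has constant sign on $J$, the query $(\lambda_i(t),J)$ gives the three weights for $s=s_i(t)$.

Quickselect finds the weighted median as follows. It keeps a lower and an upper bound, initially $-\infty$ and $+\infty$, and repeats two steps.

1. Draw a uniformly random *pivot* $i\in J$ with $s_i(t)$ strictly between the bounds.
2. Compute the weights for $s=s_i(t)$. If $W^<\ge W/2$, make $s_i(t)$ the upper bound. If $W^<+W^=<W/2$, make it the lower bound. Otherwise, return $i$.

The median always stays strictly between the bounds. The bounds correspond to two lines through $(x_q,t)$, so Lemma 2.2 implements step 1. By Lemma 2.1, the expected number of pivots is $O(\log n)$.

**Lemma 3.2** *The function $G_J$ is convex, and the weighted median attains the minimum in (1). With $O(\log^2n)$ expected queries, we can compute $G_J(t)$, a line attaining it, and a subgradient of $G_J$ at $t$. This subgradient does not depend on the random choices.*

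**Proof:** Let $s$ be the weighted median at $t$. Put $\sigma_j=1$ if $s_j(t)>s$, put $\sigma_j=-1$ if $s_j(t)<s$, and put $\sigma_j=(W^<-W^>)/W^=$ otherwise. Both $W^<$ and $W^>$ are at most $W/2$, so $|\sigma_j|\le1$. Also $\sum_j\sigma_jw_j=0$. Hence, for all $t'$ and $s'$,

$$\sum_{j\in J}|y_j-t'-s'w_j|\ \ge\ \sum_{j\in J}\sigma_j(y_j-t'-s'w_j)\ =\ \sum_{j\in J}\sigma_j(y_j-t'),$$

with equality at $(t',s')=(t,s)$. Thus $s$ is optimal, and the last expression is an affine lower bound on $G_J(t')$ that is tight at $t$. Since such a bound exists at every $t$, the function $G_J$ is convex. The value $\sum_j\sigma_j(y_j-t)$ and the subgradient $-\sum_j\sigma_j$ can be read from the last query of quickselect. □

### 3.2 Searching for the best height

For distinct $i,j$ on the same side, $s_i-s_j$ is a nonconstant affine function of $t$. Its root $\tau_{ij}$ is the height at $x_q$ of the line through $p_i$ and $p_j$. We call these heights, together with $y_q$, *critical*.

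Let $K$ be the largest absolute slope of a line through two consecutive input points. It also bounds the absolute slope of a line through any two input points. Hence all critical heights lie in $(-T,T)$, where

$$T=1+\max_j|y_j|+K(x_n-x_1).$$

We compute $T$ once, in linear time.

Call $i\in J$ *settled* on a closed interval $I$ if no $\tau_{ij}$, $j\in J\setminus\{i\}$, lies in the interior of $I$. In that case each difference $s_j-s_i$ has constant sign on the interior. If $s_i$ is the weighted median at one interior point, it is therefore the weighted median at all of them, and $G_J=\sum_jw_j|s_j-s_i|$ there. By continuity:

> $(*)$ If $i$ is settled on $I$ and gives the weighted median at an interior point of $I$, then $G_J$ is affine on $I$.

**Lemma 3.3** *Each of $G_q^-$, $G_q^+$, and $F_q$ attains its minimum. A minimizer, with its value and its line or lines, can be found with $O(\log^4n)$ expected queries. The search uses $O(1)$ space and $O(\log n)$ time between queries.*

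**Proof:** Let $\varphi$ be the function to be minimized. Let $g(t)$ be the sum of the subgradients of its terms, given by Lemma 3.2, by $0$ for an empty side, and by $\operatorname{sign}(t-y_q)$ for $|y_q-t|$. As $\varphi$ is convex, $g$ is nondecreasing.

We maintain an interval $I=[a,b]$ that contains a minimizer. Initially $I=[-T,T]$. This is valid because $\varphi$ is nonnegative and, by $(*)$, affine on both $(-\infty,-T]$ and $[T,\infty)$. To *cut* at a critical height $\tau\in(a,b)$, compute $g(\tau)$, and set $a=\tau$ if $g(\tau)<0$ and $b=\tau$ otherwise. By convexity, $I$ still contains a minimizer.

*Settling an index.* We have $\tau_{ij}\in(a,b)$ exactly when $s_j-s_i$ has strictly opposite signs at $a$ and $b$. This means that $p_j$ is strictly between $\lambda_i(a)$ and $\lambda_i(b)$. To settle $i$, draw such a $j\in J$ by Lemma 2.2, cut at $\tau_{ij}$, and repeat until none is left. Lemma 2.1, applied to the numbers $\tau_{ij}$, bounds the expected number of cuts by $O(\log n)$. Settling therefore costs $O(\log^3n)$ expected queries. An index stays settled as $I$ shrinks.

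*The search.* First cut at $y_q$. Then run quickselect on each nonempty side $J$ that occurs in $\varphi$, with one change: **settle each pivot between steps 1 and 2**. Store the bounds as pivot indices, and perform each step with $t$ equal to the current midpoint of $I$.

To analyze this run, let $\theta_0$ be the largest critical height with $g<0$, or $-T$ if there is none. Let $\theta_1$ be the smallest critical height with $g\ge0$, or $T$ if there is none. Then $\theta_0<\theta_1$, and $I$ always contains $[\theta_0,\theta_1]$. Thus $t^*=(\theta_0+\theta_1)/2$ is always interior to $I$, and it does not depend on any random choice.

Step 1 depends on $t$ only through comparisons with earlier pivots, and step 2 only through comparisons with the current pivot. All these pivots are settled when they are used. Hence both steps behave exactly as they would at $t^*$. The run is therefore an ordinary quickselect at $t^*$, with $O(\log n)$ expected pivots. Each pivot costs $O(\log^3n)$ expected queries whatever happened before, which gives $O(\log^4n)$ in all.

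The returned pivot is settled and gives the weighted median at $t^*$. By $(*)$, $G_J$ is now affine on $I$. So is $|y_q-t|$, because of the first cut. At the end, then, $\varphi$ is affine on an interval containing a minimizer. We evaluate both endpoints by Lemma 3.2 and return the better one.

The loops are nested to constant depth, and each stores $O(1)$ numbers. Between queries we need only arithmetic and binary search among the $x_j$. □

### 3.3 Answering queries in batches

**Lemma 3.4** *Any $3n$ or fewer queries, given together, can be answered in $O(n^{4/3}\log^2n)$ expected time and $O(n)$ space.*

**Proof:** It suffices to find the sums below the lines. The sums above follow by reflection, and the sums on the lines follow by subtraction from prefix sums. Put $r=\lceil n^{1/3}\rceil$.

*Ranks.* At each index $i$, order the query lines by their height at $x_i$, breaking ties by query number. Insert $p_i$ after the lines of height at most $y_i$ and before the rest. Then $p_i$ precedes $\ell$ exactly when it is below $\ell$. Any two lines change their relative order at most once as $i$ increases.

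Put each query line into a sample $H$ independently with probability $r/n$. The *rank* of $p_i$, or of a line at index $i$, is the number of sample lines preceding it in this order. If $p_i$ and $\ell$ have different ranks at $i$, then $p_i$ is below $\ell$ exactly when its rank is smaller.

Let $X$ be the number of pairs $(i,\ell)$ with equal ranks. A line $d$ places away from $p_i$ has the same rank only if the $d-1$ lines between them are unsampled. Hence

$$\mathbb E X\le n\sum_{d\ge1}2(1-r/n)^{d-1}=2n^2/r .$$

Since $\mathbb E|H|\le3r$, we have $|H|\le6r$ with probability at least $1/2$. Resample until this holds, which at most doubles $\mathbb EX$.

*Tables.* Divide the indices into at most $r$ *slabs*, each of at most $r^2$ consecutive indices. We process one slab at a time, add its contribution to every answer, and then reuse its space. Compute the ranks of its points by brute force, and build the following tables.

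* (a) For each index $i$ of the slab and each rank $k$, store the sum of the vectors of the slab's points with index at most $i$ and rank less than $k$.
* (b) Sort $H$ at the first and at the last index of the slab. For each pair $(k,k')$, store the symmetric difference of the first $k$ lines of the former order and the first $k'$ lines of the latter.
* (c) For each $k$, list the slab's points of rank $k$ in index order. For each power of two $b\le r$, cut this list into consecutive *blocks* of $b$ points, ignoring any remainder. Preprocess every block by Fact 2.3.

Tables (a) and (b) take $O(r^3)$ space, and table (c) takes $\sum_b(r^2/b)\,O(b^2)=O(r^3)$. This is $O(n)$ space. The construction takes $O(r^3\log n)$ time per slab, and $O(n^{4/3}\log n)$ time overall.

*Processing a query $(\ell,J)$ in a slab.* Find the ranks $k,k'$ of $\ell$ at the first and last index by binary search. Entry $(k,k')$ of table (b) lists exactly the sample lines that change order with $\ell$ within the slab. Locate these changes by binary search and sort them. Each changes the rank of $\ell$ by $\pm1$, so they divide the part of $J$ in the slab into *runs* on which the rank is constant and known.

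Consider a run on which $\ell$ has rank $h$. Its points of higher rank are not below $\ell$. Its points of lower rank are all below $\ell$, and two entries of table (a) give their sum. Its points of rank $h$, say $N$ of them, are consecutive in their list, where binary search locates them. By the usual dyadic decomposition, they form a disjoint union of $O(\log n+N/r)$ blocks. Fact 2.3 handles each block in $O(\log n)$ time.

Over all slabs, one query has at most $r+|H|=O(r)$ runs. Over all queries and runs, the numbers $N$ add up to at most $X$. The total time for this part is thus $O(nr\log^2n+(X/r)\log n)$, whose expectation is $O(n^{4/3}\log^2n)$. □

### 3.4 The complete algorithm

We run the $3n$ searches of Lemma 3.3 together, in rounds. In each round, every unfinished search submits its next query, and Lemma 3.4 answers the batch. The searches occupy $O(n)$ space in total, and their own work takes $O(n\log n)$ time per round.

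Let $M=O(\log^4n)$ bound the expected number of queries of one search. We restart a search with fresh random choices whenever it has used $2M$ queries without finishing. By Markov's inequality, each attempt succeeds with probability at least $1/2$. Hence some search is still running after $2Md$ rounds with probability at most $3n2^{-d}$, and the expected number of rounds is $O(\log^5n)$. Each round takes $O(n^{4/3}\log^2n)$ expected time, whatever happened before.

Finally, we form the candidates, whose errors are known from the searches, and return the best in $O(n)$ time. Lemma 3.1 now gives our result, which implies both bounds of [1, Theorem 3.8].

**Theorem 3.5** *For $n$ planar points with distinct $x$-coordinates, an $L_1$-optimal 1-joint polyline can be computed on a real RAM in $O(n^{4/3}\log^7n)$ expected time and $O(n)$ space. The output is always exactly optimal.*

## 4 Concluding remarks

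The exponent $4/3$ enters only through Lemma 3.4. The rest of the algorithm reduces the fitting problem to an expected $O(\log^5n)$ batches of $O(n)$ queries, plus $\tilde O(n)$ work. A faster method for such batches would therefore give a faster fitting algorithm. We do not know whether a converse reduction exists, or whether the fitting problem can be solved in near-linear time. We have made no attempt to minimize the logarithmic factors.

## References

[1] B. Aronov, T. Asano, N. Katoh, K. Mehlhorn, and T. Tokuyama, "Polyline fitting of planar points under min-sum criteria," *Internat. J. Comput. Geom. Appl.*, **16** (2006) 97–116. Theorem numbers refer to the manuscript of October 29, 2004.

[2] T. M. Chan and D. W. Zheng, "Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees," arXiv:2111.03744, 2021.

[3] B. Chazelle, "Cutting hyperplanes for divide-and-conquer," *Discrete Comput. Geom.*, **9** (1993) 145–158.

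[4] H. Edelsbrunner, *Algorithms in Combinatorial Geometry*, Springer-Verlag, 1987.

[5] H. Edelsbrunner, L. J. Guibas, and J. Stolfi, "Optimal point location in a monotone subdivision," *SIAM J. Comput.*, **15** (1986) 317–340.

[6] C. A. R. Hoare, "Algorithm 65: Find," *Comm. ACM*, **4** (1961) 321–322.

[7] D. J. Hudson, "Fitting segmented curves whose join points have to be estimated," *J. Amer. Statist. Assoc.*, **61** (1966) 1097–1129.

[8] H. Imai, K. Kato, and P. Yamamoto, "A linear-time algorithm for linear $L_1$ approximation of points," *Algorithmica*, **4** (1989) 77–96.

[9] J. Matoušek, "Randomized optimal algorithm for slope selection," *Inform. Process. Lett.*, **39** (1991) 183–187.

[10] J. Matoušek, "Range searching with efficient hierarchical cuttings," *Discrete Comput. Geom.*, **10** (1993) 157–182.

[11] N. Megiddo, "Applying parallel computation algorithms in the design of serial algorithms," *J. ACM*, **30** (1983) 852–865.

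[12] A. Narula and S. S. Dey, "Polynomial-time solvability of the multi-dimensional slope change problem," arXiv:2611.18547, 2026.

[13] R. van Oostrum and R. C. Veltkamp, "Parametric search made practical," *Comput. Geom.*, **28** (2004) 75–88.

[14] S. Shetiya, S. Hasan, A. Asudeh, and G. Das, "Efficient strongly polynomial algorithms for quantile regression," arXiv:2307.08706, 2023.
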